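# A Short Proof of the Sufficient Conditions for Support Recovery With Prior Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—A theorem of Scarlett, Evans and Dey gives a number of noisy Gaussian measurements that suffices to recover a typical support exactly, when the decoder knows the probability that each entry is non-zero and the non-zero entries are not too small. This number is slightly above $\overline K+4N\overline H$, where $\overline K$ is the expected support size and $N\overline H$ is the entropy of the support. This paper gives a short, self-contained proof of the theorem at full strength, using penalized least squares over the typical supports. One union bound handles the measurement matrix. A second handles the noise and is summed by the binomial theorem, so no optimization or case analysis over the overlap of two supports is needed. Under the same assumptions, the argument shows that the constant 4 can be replaced by a sequence tending to zero.**

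***Index Terms*—Compressed sensing, information-theoretic bounds, penalized least squares, prior information, support recovery.**

## I. Introduction

In support recovery, one seeks the positions of the non-zero entries of a vector $\mathbf x\in\mathbb R^N$ from the observations

$$\mathbf y=\mathbf A\mathbf x+\mathbf n, \tag{1}$$

where $\mathbf A\in\mathbb R^{M\times N}$ is known and $\mathbf n$ is noise. If some positions are known to be more likely than others, fewer measurements should be needed. The main result of Scarlett, Evans and Dey [1, Theorem 1] confirms this by bounding the sufficient number of measurements in terms of the entropy of the support. Our aim is a simpler proof of that result. The necessary conditions and practical algorithms in [1] are not treated here.

### A. Notation

Logarithms are natural, $H_2$ is the binary entropy function, and $\|\cdot\|$ is the Euclidean norm. For an index set $\mathcal J$, we write $\mathbf A_{\mathcal J}$ and $\mathbf x_{\mathcal J}$ for the corresponding columns and entries. The orthogonal projections onto the column space of $\mathbf A_{\mathcal J}$ and onto its orthogonal complement are $\Pi_{\mathcal J}$ and $\Pi_{\mathcal J}^\perp$. The symmetric difference of sets is denoted by $\triangle$.

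We use the moment generating functions of a standard Gaussian variable $W$ and of a chi-square variable $Z$ with $d$ degrees of freedom:

$$E[e^{tW}]=e^{t^2/2}\quad(t\in\mathbb R),\qquad E[e^{tZ}]=(1-2t)^{-d/2}\quad\left(t<\tfrac12\right). \tag{2}$$

### B. Problem Statement

The model is that of [1]. The entries of $\mathbf A$ are $\mathrm N(0,1)$, those of $\mathbf n$ are $\mathrm N(0,\sigma^2)$, and all are independent. The noise level $\sigma>0$ is fixed, while the other model parameters may vary with $N$.

The indices are partitioned into $G$ groups of sizes $N_1,\ldots,N_G$. Each index in group $n$ belongs to the support $\mathcal I$ with probability $p'_n$, independently of everything else. We set $x_i=g_i$ for $i\in\mathcal I$ and $x_i=0$ otherwise, where the $g_i$ are unknown non-zero constants. Define

$$\overline K=\sum_{n=1}^G N_np'_n,\qquad N\overline H=\sum_{n=1}^G N_nH_2(p'_n),\qquad \mu_{\min}=\min_{i\in\mathcal I}|x_i|. \tag{3}$$

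The decoder forms an estimate $\widehat{\mathcal I}$ from $\mathbf y$, $\mathbf A$, $\sigma^2$ and the prior. We write $p_e(\mathcal I)$ for the probability that $\widehat{\mathcal I}\ne\mathcal I$ with $\mathcal I$ held fixed, and $p_e$ for its average over the prior.

### C. Contributions and Previous Work

*1) Contributions:*

- We prove [1, Theorem 1] from Markov's inequality, the identities (2), and elementary facts about projections of Gaussian vectors. The proof gives an explicit error bound at finite $N$.
- Under the assumptions of that theorem, a different choice of one parameter in the analysis reduces the term $4N\overline H$ to $o(N\overline H)$.

*2) Previous Work on Information-Theoretic Limits:* The proof in [1], which is the only earlier proof of the theorem known to us, extends the joint typicality method of Akçakaya and Tarokh [2]. It imports their deviation lemma and counts the competing supports in two ways. It then bounds an exponent uniformly in the number $L$ of missed indices, treating bounded and unbounded $L\mu_{\min}^2$ separately.

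Without prior information and with known support size, least squares decoding was analyzed by Wainwright [3] and Rahnama Rad [4]. The latter is the closest precedent for our calculations. It derives a pairwise Chernoff bound from the eigenvalues of a difference of projections, averages this bound using the chi-square law of the projected signal, and handles the sum over $L$ by a convexity argument. We borrow the use of a pairwise Chernoff bound and of this chi-square law.

Unknown support sizes are treated by Ndaoud and Tsybakov [5], using sample splitting, and by Gao and Aragam [6], using a penalty. For supports of size at most $K$, their conditions involve a constant multiple of $K\log(eN/K)$, which can be much larger than $\overline K+N\overline H$.

*3) Previous Work on Penalized Least Squares:* A penalty of order $\sigma^2\log N$ per index goes back to Foster and George [7]. For a fixed matrix, subset selection is known to succeed when the signal energy left unexplained by a competitor is large in proportion to the number of wrong indices. This principle appears as the degree of separation of Shen *et al.* [8], [9] and as the identifiability margin of Guo, Zhu and Fan [10]. The second step of our proof is a short derivation of a statement of this type. Neither the principle nor the form of the decoder is new. Our observation is that a single crude lower-tail bound supplies the required separation over the whole typical set, within the number of measurements allowed in [1].

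### D. Paper Organization

Section II defines the decoder, states the results and explains the source of the simplification. Section III proves the theorems, and Section IV concludes.

## II. Information-Theoretic Results

Our only assumption on the prior is that

$$\min\{N_np'_n,\;N_n(1-p'_n)\}\ge1,\qquad n=1,\ldots,G. \tag{4}$$

### A. Typicality

Let $K_n(\mathcal J)$ be the number of indices of $\mathcal J$ in group $n$.

*Definition 1 ([1]):* For $\epsilon\in(0,1)$, the typical set $T_1(\epsilon)$ consists of the sets $\mathcal J\subseteq\{1,\ldots,N\}$ such that

$$|K_n(\mathcal J)-N_np'_n|\le\epsilon N_n\min\{p'_n,1-p'_n\},\qquad n=1,\ldots,G. \tag{5}$$

The first two parts of the next proposition are standard and also appear in [1]. We include their proofs.

*Proposition 1:* Under (4), the following hold.

(i) Every $\mathcal J\in T_1(\epsilon)$ has $|\mathcal J|\le(1+\epsilon)\overline K$.

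(ii) $|T_1(\epsilon)|\le e^{(1+\epsilon)N\overline H}$.

(iii) $N\overline H\ge\log N$.

*Proof:* For typical $\mathcal J$, (5) gives $K_n(\mathcal J)\le(1+\epsilon)N_np'_n$ and $N_n-K_n(\mathcal J)\le(1+\epsilon)N_n(1-p'_n)$. Summing the first inequality proves (i). Together, the two inequalities show that the prior probability of $\mathcal J$ is

$$\prod_{n=1}^G(p'_n)^{K_n(\mathcal J)}(1-p'_n)^{N_n-K_n(\mathcal J)}\ge e^{-(1+\epsilon)N\overline H}.$$

These probabilities sum to at most one, which proves (ii). Finally, (4) gives $N_n\ge2$ and $N_nH_2(p'_n)\ge N_nH_2(1/N_n)\ge\log N_n$. Hence $N\overline H\ge\log\prod_nN_n\ge\log\sum_nN_n=\log N$. ∎

### B. Statement of Main Results

Our decoder returns any minimizer over $\mathcal J\in T_1(\epsilon)$ of the score

$$S(\mathcal J)=\|\Pi_{\mathcal J}^\perp\mathbf y\|^2+\lambda|\mathcal J|,\qquad\lambda=8\sigma^2\log N. \tag{6}$$

Its performance will be expressed in terms of

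$$\rho=\frac{N\overline H\,\mu_{\min}^2}{\sigma^2\log N}. \tag{7}$$

*Theorem 1 (Sufficient Conditions):* Fix $\epsilon\in(0,1)$. Suppose that (4) holds, that $\mathcal I\in T_1(\epsilon)$, and that

$$M\ge(1+\epsilon)\overline K+4N\overline H. \tag{8}$$

Then the decoder (6) satisfies

$$p_e(\mathcal I)\le\left(\frac{8e^2}{\rho}\right)^{2N\overline H}+\frac3N. \tag{9}$$

In particular, if these assumptions hold for all large $N$ and $N\overline H\mu_{\min}^4/\log N\to\infty$, then $\rho\to\infty$ and $p_e(\mathcal I)\to0$.

*Proof:* See Section III-A. ∎

Theorem 1 contains [1, Theorem 1]. There it is assumed that $M>(\overline K+4N\overline H)(1+\overline\epsilon)$ for some $\overline\epsilon>\epsilon$, which implies (8). It is also assumed that the left-hand side of (4) tends to infinity for each of the $G=O(1)$ groups (see [1, Section II-C]), which implies (4) for large $N$. The conditions on $\mathcal I$ and $\mu_{\min}$ are the same as ours.

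*Theorem 2 (Refined Sufficient Conditions):* Fix $\epsilon\in(0,1)$ and $\overline\epsilon>\epsilon$. Suppose that $\rho\to\infty$ and that, for all large $N$, (4) holds, $\mathcal I\in T_1(\epsilon)$, and

$$M\ge(1+\epsilon)\overline K+\frac{2(1+\overline\epsilon)N\overline H}{\log\rho}. \tag{10}$$

Then the decoder (6) satisfies $p_e(\mathcal I)\to0$.

*Proof:* See Section III-B. ∎

We also recover the averaged statement [1, Corollary 1].

*Corollary 1:* Suppose that $G=O(1)$, that $V_n=N_n\min\{p'_n,1-p'_n\}\to\infty$ for every $n$, and that $N\overline H\min_i|g_i|^4/\log N\to\infty$. If $M>(\overline K+4N\overline H)(1+\epsilon')$ for a fixed $\epsilon'>0$, then the decoder (6) with $\epsilon=\min\{\epsilon',\frac12\}$ has $p_e\to0$.

*Proof:* The variance of $K_n(\mathcal I)$ is at most $V_n$, so Chebyshev's inequality gives $\Pr(\mathcal I\notin T_1(\epsilon))\le\sum_n1/(\epsilon^2V_n)\to0$. Since $\mu_{\min}\ge\min_i|g_i|$, the bound (9) tends to zero uniformly over the typical supports. ∎

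### C. Discussion

*1) Source of the Simplification:* In [1], [2] and [4], the error probability for each competitor is averaged over both $\mathbf A$ and $\mathbf n$ before the union bound is taken. The resulting exponent either saturates or grows only logarithmically in $L$. It must therefore be balanced against the number of competitors at every $L$.

We instead discard the unfavorable matrices first. Only this step uses the size of the typical set, and its bound does not depend on $L$. For the remaining matrices, the exponent is linear in $|\mathcal I\triangle\mathcal J|$, and the union bound factorizes over the indices. Subsets and supersets of $\mathcal I$ are covered by the same calculation as all other competitors.

*2) Discussion of Assumptions:* We do not need $\overline K/N$ to be bounded away from one, and the decoder does not use $\mu_{\min}$. The fourth-power condition on $\mu_{\min}$ serves only to make $\rho$ large. Indeed, by (9) and Proposition 1(iii), $\rho\ge8e^3$ already gives $p_e(\mathcal I)\le4/N$. As in [1], the decoder is an exhaustive search.

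*3) Discussion of Scaling:* Suppose, in addition to (4) and typicality, that $\mu_{\min}=\Theta(1)$, $\overline K\to\infty$, and $N\overline H\ge\overline K^{\,c}\log N$ for a constant $c>0$. Then $\log\rho\ge c\log\overline K-O(1)$, and Theorem 2 shows that $O(\overline K+N\overline H/\log\overline K)$ measurements suffice. This is the order of the necessary condition stated in [1, Theorem 2]. The corresponding scaling without prior information was obtained in [4].

## III. Proofs of Information-Theoretic Results

Both theorems follow from a bound that holds for any family of candidate supports.

*Lemma 1:* Let $N\ge2$, let $m>0$ be real, and let $T$ be a family of subsets of $\{1,\ldots,N\}$, each of size at most $M-m$. If $\mathbf x\ne\mathbf0$ has support $\mathcal I\in T$, then the decoder that minimizes (6) over $T$ satisfies

$$p_e(\mathcal I)\le|T|\left(\frac{32e\,\sigma^2\log N}{m\,\mu_{\min}^2}\right)^{m/2}+\frac3N. \tag{11}$$

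*Proof:* Let $\mathbf u_{\mathcal J}=\Pi_{\mathcal J}^\perp\mathbf A\mathbf x$. Call $\mathbf A$ *good* if

$$\|\mathbf u_{\mathcal J}\|^2\ge4\lambda\,|\mathcal I\setminus\mathcal J|\qquad\text{for all }\mathcal J\in T. \tag{12}$$

*Step 1 (The matrix):* The inequality in (12) can fail only if $\mathcal I\setminus\mathcal J\neq\emptyset$, so fix such a $\mathcal J\in T$. We have $\mathbf u_{\mathcal J}=\Pi_{\mathcal J}^\perp\mathbf A_{\mathcal I\setminus\mathcal J}\mathbf x_{\mathcal I\setminus\mathcal J}$. The vector $\mathbf A_{\mathcal I\setminus\mathcal J}\mathbf x_{\mathcal I\setminus\mathcal J}$ is independent of $\mathbf A_{\mathcal J}$ and has independent $\mathrm N(0,\|\mathbf x_{\mathcal I\setminus\mathcal J}\|^2)$ entries. Therefore

$$\|\mathbf u_{\mathcal J}\|^2=\|\mathbf x_{\mathcal I\setminus\mathcal J}\|^2Z\ge\mu_{\min}^2|\mathcal I\setminus\mathcal J|\,Z,$$

where $Z$ is chi-square with $d=M-|\mathcal J|\ge m$ degrees of freedom. Failure at $\mathcal J$ thus requires $Z<s$, where $s=4\lambda/\mu_{\min}^2$. By Markov's inequality and (2),

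$$\Pr(Z<s)\le e^{m/2}E\big[e^{-mZ/(2s)}\big]=e^{m/2}\left(1+\frac ms\right)^{-d/2}\le\left(\frac{es}{m}\right)^{m/2}. \tag{13}$$

Summing over $T$ shows that the probability that $\mathbf A$ is not good is at most the first term of (11).

*Step 2 (The noise):* Condition on a good $\mathbf A$, and fix $\mathcal J\in T$. Write

$$\mathbf u=\mathbf u_{\mathcal J},\qquad L=|\mathcal I\setminus\mathcal J|,\qquad\widetilde L=|\mathcal J\setminus\mathcal I|,\qquad\mathbf Q=\Pi_{\mathcal J}-\Pi_{\mathcal I\cap\mathcal J}.$$

Since $\Pi_{\mathcal J}^\perp\mathbf y=\mathbf u+\Pi_{\mathcal J}^\perp\mathbf n$ and $\Pi_{\mathcal I}^\perp\mathbf y=\Pi_{\mathcal I}^\perp\mathbf n$, we have

$$\begin{aligned}S(\mathcal I)-S(\mathcal J)&=\|\Pi_{\mathcal J}\mathbf n\|^2-\|\Pi_{\mathcal I}\mathbf n\|^2-2\mathbf u^T\mathbf n-\|\mathbf u\|^2+\lambda(L-\widetilde L)\\&\le\|\mathbf Q\mathbf n\|^2-2\mathbf u^T\mathbf n-\|\mathbf u\|^2+\lambda(L-\widetilde L),\end{aligned} \tag{14}$$

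where the inequality uses $\|\Pi_{\mathcal I}\mathbf n\|\ge\|\Pi_{\mathcal I\cap\mathcal J}\mathbf n\|$.

The matrix $\mathbf Q$ is an orthogonal projection of rank at most $\widetilde L$. Its range lies in the column space of $\mathbf A_{\mathcal J}$, to which $\mathbf u$ is orthogonal. Hence $\mathbf Q\mathbf n$ and $\mathbf u^T\mathbf n$ are independent. Moreover, (2) gives

$$E\big[e^{\|\mathbf Q\mathbf n\|^2/(4\sigma^2)}\big]\le2^{\widetilde L/2},\qquad E\big[e^{-\mathbf u^T\mathbf n/(2\sigma^2)}\big]=e^{\|\mathbf u\|^2/(8\sigma^2)}. \tag{15}$$

Applying Markov's inequality to $e^{(S(\mathcal I)-S(\mathcal J))/(4\sigma^2)}$, we obtain

$$\begin{aligned}\Pr\big(S(\mathcal J)\le S(\mathcal I)\,\big|\,\mathbf A\big)&\le2^{\widetilde L/2}\exp\left(\frac{\lambda(L-\widetilde L)-\frac12\|\mathbf u\|^2}{4\sigma^2}\right)\\&\le2^{\widetilde L/2}\exp\left(-\frac{\lambda(L+\widetilde L)}{4\sigma^2}\right)\\&\le\left(\frac{\sqrt2}{N^2}\right)^{|\mathcal I\triangle\mathcal J|}.\end{aligned} \tag{16}$$

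The first line follows from (14) and (15), the second from (12), and the third from $\lambda=8\sigma^2\log N$.

An error requires $S(\mathcal J)\le S(\mathcal I)$ for some $\mathcal J\in T$ other than $\mathcal I$. Each such $\mathcal J$ is determined by the non-empty set $\mathcal D=\mathcal I\triangle\mathcal J$. By the binomial theorem,

$$\Pr(\widehat{\mathcal I}\ne\mathcal I\mid\mathbf A)\le\sum_{\emptyset\ne\mathcal D\subseteq\{1,\ldots,N\}}\left(\frac{\sqrt2}{N^2}\right)^{|\mathcal D|}=\left(1+\frac{\sqrt2}{N^2}\right)^N-1\le e^{\sqrt2/N}-1\le\frac3N, \tag{17}$$

where the last step uses $e^t-1\le2t$ on $[0,1]$. Adding the bound from Step 1 proves (11). ∎

### A. Proof of Theorem 1

By (8) and Proposition 1(i), Lemma 1 applies with $T=T_1(\epsilon)$ and $m=4N\overline H$. The quantity in parentheses in (11) then equals $8e/\rho$, and Proposition 1(ii) gives $|T|\le e^{2N\overline H}$. This proves (9).

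For the final assertion, Proposition 1(iii) gives $N\overline H\to\infty$ and

$$\sigma^4\rho^2=\frac{N\overline H}{\log N}\cdot\frac{N\overline H\mu_{\min}^4}{\log N}\ge\frac{N\overline H\mu_{\min}^4}{\log N}\to\infty.$$

Both terms of (9) therefore tend to zero. ∎

### B. Proof of Theorem 2

For large $N$, (10) and Proposition 1(i) allow us to apply Lemma 1 with $T=T_1(\epsilon)$ and $m=2(1+\overline\epsilon)N\overline H/\log\rho$. The quantity in parentheses in (11) is at most $16e(\log\rho)/\rho$. By Proposition 1(ii), the logarithm of the first term of (11) is thus at most

$$(1+\epsilon)N\overline H-(1+\overline\epsilon)N\overline H\left(1-\frac{\log(16e\log\rho)}{\log\rho}\right)=-\big(\overline\epsilon-\epsilon-o(1)\big)N\overline H.$$

This tends to $-\infty$ by Proposition 1(iii). ∎

## IV. Conclusion

The sufficient conditions of [1] follow from two elementary estimates, one for the measurement matrix and one for the noise. Taking a separate union bound for each removes the need to balance error exponents against the number of supports with a given overlap. Under the assumptions of [1, Theorem 1], the same estimates show that $(1+\epsilon)\overline K+o(N\overline H)$ measurements suffice.
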